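# A Short Proof of the Density Formula for Ordered Weights in Random Voting Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider weighted voting games with $n\ge 2$ players whose weight vector is uniform on the probability simplex. We give a short, self-contained proof of the theorem of Boratyn, Kirsch, Słomczyński, Stolicki and Życzkowski on the density and support of the weight of the $k$-th largest player. By symmetry, the density is a value of a convolution of indicator functions of intervals, and the binomial theorem turns that convolution into the closed formula. The same two steps give a closed formula for symmetric Dirichlet weights with a positive integer parameter.

## 1. Introduction

In a *weighted voting game*, $n$ players hold nonnegative weights summing to one, and a coalition wins when its total weight reaches a prescribed *quota*. The weights thus form a point of the simplex
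$$\Delta_n:=\{\mathbf w\in[0,\infty)^n: w_1+\dots+w_n=1\}.$$
Drawing this point at random produces a *random weighted voting game*. Under the uniform measure the labels of the players carry no information, so it is natural to identify a player by rank and to ask how the weight attached to each rank is distributed.

Boratyn et al. (2019, Theorem 3) answer this question by determining the density and the support of the $k$-th largest weight. Their proof passes to independent exponential variables and conditions on an order statistic by means of the Markov property. It then computes a characteristic function, inverts it, and integrates to obtain the density of a ratio.

In this article we prove the full theorem in two steps. First, we specify which player has rank $k$ and which players rank higher. Given the weight $x$ of that player, every other weight is confined to $[x,\infty)$ or to $[0,x)$, so the density is a convolution. Second, we expand this convolution by the binomial theorem. The formula comes out in its final form, and the support is visible before the expansion. No result on order statistics, spacings, splines or integral transforms is used.

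### 1.1. Related work

The coordinates of a uniform point of $\Delta_n$ are distributed as the *spacings* cut from the unit interval by $n-1$ independent uniform points, and in that language the formula is classical. The law of the largest spacing goes back to Whitworth (1897) and Fisher (1929), and that of the number of spacings exceeding a given length to Stevens (1939). The density for arbitrary rank is quoted as known by Shtembari and Caldwell (2020, eq. (8)).

The simplest earlier proof known to us finds the distribution function from the inclusion–exclusion formula for the occurrence of at least $k$ out of $n$ events, and then differentiates. For this method see David and Nagaraja (2003) and Maurer and Margolin (1976). We compare it with ours in Remark 4. Pinelis (2019) computes the probability that exactly a given number of spacings exceed $x$ from volumes of truncated boxes, and then sums over that number. His expansion of the indicator of a box is close to our second step.

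Other approaches rest on a contour integral (Darling, 1953) or on recurrences for incomplete Dirichlet integrals (Rao and Sobel, 1980). One can also regard the $k$-th largest weight as a linear form on the simplex of ordered vectors, whose density is a B-spline by the theorem of Curry and Schoenberg (1966). For that circle of ideas see Kabe (1970) and the survey by Marichal (2026).

Each ingredient of our proof is old. The symmetry count is the textbook one for order statistics of independent samples (David and Nagaraja, 2003, Sec. 2.1). Reading an integral over the simplex as a convolution underlies Darling's method. Writing the indicator of an interval as a difference of two step functions is a standard way to compute its convolution powers; cf. Schoenberg (1946) and Feller (1971, Sec. I.9). Our contribution is to apply these devices directly to the density, which makes the remaining steps of the earlier proofs unnecessary. We have not seen the proof arranged in this way, although we cannot exclude that it occurs in the extensive literature on spacings.

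## 2. Weight of the $k$-th Largest Player

### 2.1. Definitions

Throughout, $n\ge2$ and $1\le k\le n$. For locally bounded Borel functions $g_1,\dots,g_m$ on $\mathbb R$ that vanish on $(-\infty,0)$, the *convolution* is
$$(g_1*\dots*g_m)(s):=\int_{\mathbb R^{m-1}}g_1(y_1)\cdots g_m(y_m)\,dy_1\cdots dy_{m-1},\tag{1}$$
where $y_m:=s-y_1-\dots-y_{m-1}$. For $m=1$ this means $g_1(s)$. Convolution is commutative, associative and linear in each factor, and translating one factor translates the result by the same amount. We write $g^{*m}$ for convolution powers and omit factors with exponent zero.

**Notation 1.** We write $w_k^{\downarrow}$ for the $k$-th largest coordinate of $\mathbf w$, and put $H:=\mathbf 1_{[0,\infty)}$ and $H_m:=H^{*m}$ for $m\geq 1$.

Convolving with $H$ is integration from $0$, so
$$H_m(s)=\frac{s^{m-1}}{(m-1)!}\,H(s),\tag{2}$$
with $0^0:=1$. If $\mathbf W\sim\operatorname{Unif}(\Delta_n)$, then $(W_1,\dots,W_{n-1})$ has the density
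$$(n-1)!\,H(w_1)\cdots H(w_n),\qquad w_n:=1-w_1-\dots-w_{n-1},\tag{3}$$
the normalizing constant being $1/H_n(1)$. The law of $\mathbf W$ is invariant under permutations of the players, and ties have probability zero.

### 2.2. Densities

**Theorem 2** (Boratyn et al., 2019, Theorem 3)**.** *Let $n\ge 2$, $1\le k\le n$ and $\mathbf W\sim\operatorname{Unif}(\Delta_n)$. The law of $W_k^{\downarrow}$ is absolutely continuous, with the piecewise polynomial density*
$$f_{n,k}(x)=n(n-1)\binom{n-1}{k-1}\sum_{j=k}^{\min(n,\lfloor1/x\rfloor)}(-1)^{j-k}\binom{n-k}{j-k}(1-jx)^{n-2}\tag{4}$$
*on $[0,1]$, where $\lfloor 1/0\rfloor:=\infty$. Its support is $[1/n,1]$ if $k=1$, and $[0,1/k]$ if $k>1$.*

**Proof.** *Step 1: symmetry.* There are $n\binom{n-1}{k-1}$ ways to choose the player of rank $k$ and the set of $k-1$ larger players. Hence, for every Borel set $B\subset[0,1]$,
$$\Pr(W_k^{\downarrow}\in B)=n\binom{n-1}{k-1}\Pr\big(W_1\in B,\ \ W_2,\dots,W_k\ge W_1>W_{k+1},\dots,W_n\big).$$
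Compute the last probability from (3), integrating over $w_1=x$ last. The other weights sum to $1-x$. Of these, $k-1$ are restricted by the indicator $A_x:=\mathbf 1_{[x,\infty)}$, and $n-k$ by the indicator $\mathbf 1_{[0,x)}=H-A_x$. By (1), $W_k^{\downarrow}$ therefore has the density
$$f_{n,k}(x)=n!\binom{n-1}{k-1}\Big(A_x^{*(k-1)}*(H-A_x)^{*(n-k)}\Big)(1-x).\tag{5}$$

*Step 2: expansion.* By the binomial theorem,
$$A_x^{*(k-1)}*(H-A_x)^{*(n-k)}=\sum_{j=k}^{n}(-1)^{j-k}\binom{n-k}{j-k}\,A_x^{*(j-1)}*H^{*(n-j)}.\tag{6}$$
Since $A_x$ is $H$ translated by $x$,
$$\big(A_x^{*(j-1)}*H^{*(n-j)}\big)(1-x)=H_{n-1}(1-jx).$$
By (2), this equals $(1-jx)^{n-2}/(n-2)!$ if $jx\le1$, and $0$ otherwise. Substituting into (5) gives (4).

*The support.* By (1), a convolution of indicators of nondegenerate intervals is positive in the interior of the sum of those intervals and vanishes outside that sum. Apply this to (5) with $0<x<1$. For $k=1$ the sum is $[0,(n-1)x)$, and $1-x$ is interior to it exactly when $x>1/n$. For $k>1$ the sum is $[(k-1)x,\infty)$, and $1-x$ is interior to it exactly when $x<1/k$. This gives the stated supports. ∎

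**Remark 3.** Every factor of (4) can be traced in the proof. The factor $n\binom{n-1}{k-1}$ chooses the player of rank $k$ and the larger players. The factor $(-1)^{j-k}\binom{n-k}{j-k}$ comes from writing "smaller" as "arbitrary minus larger" for each of the other $n-k$ players. Finally, $(n-1)(1-jx)^{n-2}$ measures the ways of sharing what is left once $j$ players have received $x$ each and the first of them receives nothing more.

**Remark 4.** For comparison, the classical proof consists of the following steps.

1. Show that $\Pr(W_1>x,\dots,W_j>x)=\max(1-jx,0)^{n-1}$.
2. Establish that at least $k$ out of $n$ events occur with probability $\sum_{j=k}^n(-1)^{j-k}\binom{j-1}{k-1}S_j$, where $S_j$ is the sum of the probabilities of their $j$-fold intersections. This is usually deduced from the corresponding formula for exactly $m$ events (Feller, 1968, Secs. IV.3 and IV.5).
3. Evaluate $S_j$ by symmetry, and differentiate the resulting expression for $\Pr(W_k^\downarrow>x)$.
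4. Rearrange the coefficients using $j\binom nj\binom{j-1}{k-1}=n\binom{n-1}{k-1}\binom{n-k}{j-k}$.
5. Find the support by a separate argument, since the alternating sum does not show where it is positive.

Our proof retains symmetry and the volume computation of item 1, in the form (2). It replaces item 2 by the ordinary binomial theorem, needs neither the differentiation nor the identity in item 4, and reads item 5 off (5). The reason for the saving is that the event $W_k^{\downarrow}>x$ leaves the number of weights above $x$ undetermined, whereas $W_k^{\downarrow}=x$ fixes it at $k-1$.

## 3. Dirichlet Weights

Boratyn et al. (2019, Remark 4) note that their theorem also follows from results on spacings, and favor their own method for its prospects of extension to Dirichlet measures. The short proof extends to the symmetric ones. For $\alpha>0$, the *symmetric Dirichlet distribution* $\operatorname{Dir}_n(\alpha)$ is obtained by replacing (3) with
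$$\Gamma(n\alpha)\,H_\alpha(w_1)\cdots H_\alpha(w_n),\tag{7}$$
where $H_\alpha(s):=s^{\alpha-1}/\Gamma(\alpha)$ for $s>0$ and $H_\alpha(s):=0$ for $s<0$, in agreement with (2).

**Proposition 5.** *Let $n\ge2$, $1\le k\le n$ and $\mathbf W\sim\operatorname{Dir}_n(\alpha)$, where $\alpha$ is a positive integer. Let $c_{j,r}$ be the coefficient of $z^r$ in $\big(\sum_{i=0}^{\alpha-1}z^i/i!\big)^{j-1}$. Then $W_k^{\downarrow}$ has on $[0,1]$ the piecewise polynomial density*
$$n\,\Gamma(n\alpha)\binom{n-1}{k-1}H_\alpha(x)\sum_{j=k}^{n}(-1)^{j-k}\binom{n-k}{j-k}\sum_{r=0}^{(j-1)(\alpha-1)}c_{j,r}\,x^r\,H_{(n-1)\alpha-r}(1-jx).\tag{8}$$

**Proof.** Now put $A_x:=H_\alpha\mathbf 1_{[x,\infty)}$. The law (7) is symmetric and ties have probability zero, so Step 1 gives the density
$$n\,\Gamma(n\alpha)\binom{n-1}{k-1}H_\alpha(x)\Big(A_x^{*(k-1)}*(H_\alpha-A_x)^{*(n-k)}\Big)(1-x).\tag{9}$$
Identity (6) holds with $H_\alpha$ in place of $H$. Expanding $s^{\alpha-1}=(x+(s-x))^{\alpha-1}$ yields
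$$A_x(s)=\sum_{i=0}^{\alpha-1}\frac{x^i}{i!}\,H_{\alpha-i}(s-x).$$
Since $H_a*H_b=H_{a+b}$ for positive integers $a$ and $b$, it follows that
$$\big(A_x^{*(j-1)}*H_\alpha^{*(n-j)}\big)(1-x)=\sum_{r=0}^{(j-1)(\alpha-1)}c_{j,r}\,x^r\,H_{(n-1)\alpha-r}(1-jx).$$
Substituting into (9) gives (8). ∎

**Remark 6.** Step 1 integrates only nonnegative functions. Hence the integral representation (9), with the convolution defined by (1), is a density of $W_k^\downarrow$ for every real $\alpha>0$. Integrality of $\alpha$ is used only to reduce it to a finite sum.

## 4. Concluding remarks

For $n$ independent variables with density $h$ and distribution function $F$, the $k$-th largest has the familiar density $n\binom{n-1}{k-1}h\,(1-F)^{k-1}F^{n-k}$. Formulae (5) and (9) have the same shape, with convolution powers in place of ordinary powers. Under the uniform and symmetric Dirichlet measures the weights depend on one another only through their fixed total, and convolution accounts for exactly that constraint. This is why the usual counting argument for order statistics can be carried out directly on the simplex.

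## References

Boratyn, D., Kirsch, W., Słomczyński, W., Stolicki, D., Życzkowski, K., 2019. Average weights and power in weighted voting games. arXiv:1905.04261.

Curry, H.B., Schoenberg, I.J., 1966. On Pólya frequency functions IV: The fundamental spline functions and their limits. *J. Analyse Math.* 17, 71–107.

Darling, D.A., 1953. On a class of problems related to the random division of an interval. *Ann. Math. Statist.* 24, 239–253.

David, H.A., Nagaraja, H.N., 2003. *Order Statistics*, 3rd ed. Wiley.

Feller, W., 1968. *An Introduction to Probability Theory and Its Applications*, Vol. I, 3rd ed. Wiley.

Feller, W., 1971. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

Fisher, R.A., 1929. Tests of significance in harmonic analysis. *Proc. Roy. Soc. London A* 125, 54–59.

Kabe, D.G., 1970. On a multiple integral useful in order statistics distribution theory. *Canad. Math. Bull.* 13 (3).

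Marichal, J.-L., 2026. Slices and sections of simplices: formulas, history, and the state of the art. arXiv:2612.27755.

Maurer, W., Margolin, B.H., 1976. The multivariate inclusion-exclusion formula and order statistics from dependent variates. *Ann. Statist.* 4, 1190–1199.

Pinelis, I., 2019. Order statistics on the spacings between order statistics for the uniform distribution. arXiv:1909.06406.

Rao, J.S., Sobel, M., 1980. Incomplete Dirichlet integrals with applications to ordered uniform spacings. *J. Multivariate Anal.* 10, 603–610.

Schoenberg, I.J., 1946. Contributions to the problem of approximation of equidistant data by analytic functions, Part A. *Quart. Appl. Math.* 4, 45–99.

Shtembari, L., Caldwell, A., 2020. On the sum of ordered spacings. arXiv:2008.02048.

Stevens, W.L., 1939. Solution to a geometrical problem in probability. *Ann. Eugenics* 9, 315–320.

Whitworth, W.A., 1897. *DCC Exercises in Choice and Chance*. Deighton Bell, Cambridge.
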